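# Separating Spillovers from Cluster Effects in Two-Stage Experiments with Few Clusters and Unobserved Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage randomized experiments estimate spillover effects by comparing clusters, so their precision is limited by the number of clusters, however large each one is. We show that this limit can be overcome when each unit is affected by at most $d$ peers and clusters differ only by additive effects. The network is unobserved, responses are nonparametric, the additive effects are arbitrary, and no baseline data are used. The smallest number of fixed treatment saturations that identifies the spillover effect is exactly $2d+2$. Under nondegeneracy conditions, identification persists with cluster-specific scales, given $O(d^2)$ saturations, and with arbitrary continuous increasing cluster-specific transformations, given saturations dense in an interval.

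For additive effects we develop a statistical theory with $J$ clusters of size $n\ge J$, assuming exponential moments and limited overlap between peer sets. Writing $N=nJ$, we construct an estimator that is $\sqrt N$-consistent at every fixed response distribution, even if $J$ stays at $3d+1$. If $J\ge 2d+2$ and the cluster effects have variance at most $\sigma_b^2$, the smallest spillover detectable by any design and test is of order
$$\min\Big\{\sqrt{(\sigma_b^2+1/n)/J},\ N^{-1/(2d+2)}\Big\}.$$
When the average response is linear in the saturation, the minimax estimation error has the same form with $4d+2$ in place of $2d+2$.

**Keywords:** correlated effects, interference between units, minimax rate, Padé approximation, sample size

## 1 Introduction

A two-stage randomized experiment assigns a treatment saturation to each cluster and then treats that fraction of its units (Hudgens and Halloran, 2008). Because a cluster receives only one saturation, its spillover effect is confounded with everything else that moves its mean. Randomization averages this confounding away at the rate $J^{-1/2}$, where $J$ is the number of clusters. Accordingly, the power calculations of Baird et al. (2018) and Jiang, Imai and Malani (2023) contain a between-cluster term that does not shrink as clusters grow. This is a serious obstacle when the clusters are a few cities or markets.

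Jiang et al. work under stratified interference, in which a unit responds to others only through the number treated. They close by noting that spillovers are often thought to pass among a few units, and ask how this could be studied. We show that this possibility changes what an experiment can learn. If a unit has few peers, raising the saturation alters the mixing weights of finitely many potential outcomes. A cluster effect instead moves the outcome distribution. With enough distinct saturations, the two can be told apart without knowing anyone's peers.

We make three contributions. All assume a bound $d$ on the number of peers and a response distribution that is common to the clusters apart from their cluster effects.

First, we show that with additive cluster effects the minimal number of saturations for identification is $2d+2$. We also prove identification under location–scale effects and, with infinitely many saturations, under increasing transformations. These two extensions need nondegeneracy conditions.

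Second, for additive effects and under regularity conditions, we give finite-sample confidence sets and a pointwise $\sqrt N$-consistent estimator that need only a fixed number of clusters. The first stage need not be randomized.

Third, in the same model with $2d+2\le J\le n$, we derive a sample size formula that is optimal up to constants over all designs and tests. We also obtain the minimax estimation rate when the average response is linear, which covers all additive spillover models. For nonlinear averages our estimation bounds do not match.

The closest work in aim is Viviano and Rudder (2020), who study a few large clusters with unknown networks and remove cluster effects using baseline outcomes. Yu et al. (2022) also rely on baseline information. Cortez, Eichhorn and Yu (2022) use the fact that the mean outcome is a polynomial in the treatment probability, and interpolate it over a staggered rollout. We start from the same fact, but in our setting the cluster means may carry no information.

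The closest work in method is Graham (2008), who addresses the correlated effects problem of Manski (1993) through variance contrasts. That approach, like those of Lee (2007) and Lewbel, Qu and Tang (2023), uses linear models and many groups. Boot and Juodis (2026) test for peer effects without a network but use a panel, and the minimax theory of Kandiros, Harshaw and Sävje (2026) takes the network as observed. We know of no earlier result that identifies nonparametric spillovers from one cross-section of finitely many clusters with unrestricted intercepts and no network data.

Section 2 gives a motivating example and Section 3 sets out the model. Section 4 states the results, and Section 5 discusses their limits. The Supplementary Appendix contains all proofs.

## 2 A Motivating Example

For an Indian health insurance trial with 436 villages, Jiang et al. calculate that 2,230 villages would be needed to detect a spillover of five percentage points in midline hospitalization. A large intracluster correlation is one cause. That trial has small clusters and a binary outcome, so our model is not intended for it. It does show how costly cluster effects can be.

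Consider instead a few large clusters. An untreated unit in cluster $j$ has outcome $u_j+\epsilon_{ij}+\gamma W_{ij}$, where the errors are identically distributed and $W_{ij}$ is the treatment of one unknown friend. At saturation $p$, the mean is $u_j+E\epsilon+\gamma p$, which says nothing about $\gamma$ if $u_j$ is unrestricted. The second and third cumulants, however, are
$$\kappa_2(\epsilon)+\gamma^2p(1-p),\qquad \kappa_3(\epsilon)+\gamma^3p(1-p)(1-2p).$$
They are free of $u_j$, and as functions of $p$ they determine $\gamma$.

This calculation relies on a constant effect. With $d$ peers and heterogeneous responses, the central moments up to order $d$ can all be constant in $p$ although the average spillover is nonzero (Lemma S4). The general problem therefore needs a different argument.

## 3 Experimental Design and Causal Quantities

### 3.1 Assumptions

There are $J$ clusters of $n\ge2$ units, and $N=nJ$. Cluster $j$ receives a mechanism $A_j\in\{1,\dots,m\}$, and the mechanisms have saturations $0<p_1<\dots<p_m<1$. Unit $i$ of cluster $j$ has treatment $Z_{ij}$ and observed outcome $Y_{ij}=Y_{ij}(\mathbf Z)$.

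We fix an own-treatment condition $z\in\{0,1\}$ and an integer $d\ge1$. Except in Theorem 3, nothing is assumed about outcomes under the other condition.

**Assumption 1 (Sparse Interference with Cluster Effects).** Whenever $z_{ij}=z$,
$$Y_{ij}(\mathbf z)=u_j+y_{ij}(\mathbf z_{\mathcal N_{ij}}),$$
where $\mathcal N_{ij}$ is a set of at most $d$ other units of cluster $j$. The pairs $T_{ij}=(\mathcal N_{ij},y_{ij})$ are mutually independent. They may be nonrandom.

None of $u_j$, $\mathcal N_{ij}$ and $y_{ij}$ is observed. Responses may be nonlinear, and a unit's level, its sensitivity to peers and its number of peers may be dependent.

Let $F_{j,p}$ be the distribution of $y_{ij}$ for a uniformly chosen unit $i$ whose peers are treated independently with probability $p$.

**Assumption 2 (Comparable Clusters).** $F_{j,p}=F_p$ for all $j$ and all $p\in[0,1]$.

This is a random-intercept model in which the intercepts are left unrestricted.

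**Assumption 3 (Two-Stage Design).** Each mechanism is given to $J_a\ge\lfloor J/m\rfloor\ge1$ clusters. Independently across clusters, mechanism $a$ treats a simple random sample of $n_a$ units, where $1\le n_a\le n-1$ and $|n_a-np_a|\le1$. Both stages are independent of the $T_{ij}$.

**Condition 1.**

(a) $E\{\exp(\max_w|y_{ij}(w)|)\mid\mathcal N_{ij}\}\le3$.

(b) In each cluster, the expected number of ordered pairs $(i,i')$ for which $\mathcal N_{ij}\cup\{i\}$ meets $\mathcal N_{i'j}\cup\{i'\}$ is at most $\Delta n$, where $\Delta\ge(d+1)^2$ is a constant.

Part (a) fixes the unit of measurement and holds if $|y_{ij}|\le1$. Part (b) is a version of the bounded average interference of Sävje, Aronow and Hudgens (2021). It holds for every network with in-degrees and out-degrees at most $d$.

### 3.2 Spillover effect

Define
$$\theta(p)=\int y\,dF_p(y),\qquad \mathrm{ASE}(z;p,p')=\theta(p)-\theta(p').$$
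If $u_j$ does not depend on the assignment, this is the expected average spillover effect. Theorems 1 and 4 also allow $u_j$ to depend on the assignment, for instance through a market price. In that case $\mathrm{ASE}$ is the part of the spillover that passes through peers.

We measure effect sizes and errors by
$$\operatorname{osc}(f)=\max_{p,p'\in[0,1]}|f(p)-f(p')|.$$

Call $(F_p)$ a *$d$-peer family* if $F_p$ is the law of $y(W_1,\dots,W_d)$, where the $W_k$ are independent Bernoulli($p$) variables and $y$ is an independent random function with $E\exp(\max_w|y(w)|)\le3$. Our assumptions produce such a family. Let $\mathcal P_k$ be the polynomials of degree at most $k$. Conditioning on $W$ shows that, for every integrable $g$,
$$p\mapsto\int g\,dF_p\quad\text{belongs to }\mathcal P_d. \tag{1}$$

We write $r\in\{1,\dots,d\}$ for a known bound on the degree of $\theta$. Taking $r=d$ imposes nothing. One may take $r=1$ when spillovers are *additive*, meaning that each $y_{ij}$ is affine in the peers' treatments with its own coefficients.

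## 4 A Methodology for Few Large Clusters

### 4.1 Identification

A large cluster under mechanism $a$ reveals $F_{p_a}$ up to translation. Consider two $d$-peer families whose mean functions $\theta$ and $\tilde\theta$ lie in $\mathcal P_r$. We say that the saturations *identify* the spillover effect if $\tilde\theta-\theta$ is constant whenever each $\tilde F_{p_a}$ is a translate of $F_{p_a}$.

**Theorem 1 (Number of Mechanisms).**

(a) *No set of at most $2d+1$ saturations identifies the spillover effect, even if spillovers are additive.*

(b) *Every set of at least $2d+r+1$ saturations identifies it.*

(c) *For every $r\le d$, Lebesgue-almost every set of $2d+2$ saturations identifies it.*

The word "almost" cannot be removed. If $d=r=2$ and a unit responds to whether exactly one peer is treated, then six saturations symmetric about $1/2$ act as three saturations with $d=1$, and (a) applies.

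The reason for identification is visible in one shift-invariant quantity. Put
$$\phi(p)=\int e^{y/2}\,dF_p(y),\qquad \lambda(p)=\log\phi(p)-\theta(p)/2.$$
By (1), $\phi$ is a polynomial. If its complex zeros are $\zeta_k$, then
$$\lambda'(p)=\sum_k\frac1{p-\zeta_k}-\frac{\theta'(p)}2 .$$
The marginal spillover effect is thus $-2$ times the polynomial part of the rational function $\lambda'$.

The next two theorems show that cluster effects need not be additive. Suppose first that $Y_{ij}=u_j+s_jy_{ij}$ with unknown $s_j>0$.

**Theorem 2 (Location and Scale Effects).** *Let $m>16d^2+8d$. Let $F$ and $\tilde F$ be $d$-peer families with positive variances at $p_1,\dots,p_m$. Suppose that $\tilde F_{p_a}$ is the image of $F_{p_a}$ under $y\mapsto v_a+s_ay$, with $s_a>0$, for each $a$. Then $(v_a,s_a)$ does not depend on $a$.*

Hence each cluster's own spillover effect, $s_j\{\theta(p)-\theta(p')\}$, is identified.

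Now suppose that $Y_{ij}=h_j(y_{ij})$, where $h_j$ is an unknown continuous, strictly increasing function that applies to treated and control units alike. This parallels the changes-in-changes model of Athey and Imbens (2006). Let $F_{0,p}$ and $F_{1,p}$ be the latent distribution functions under the two own-treatment conditions. A cluster at saturation $p$ reveals the probability plot $F_{1,p}\circ F_{0,p}^{-1}$.

**Theorem 3 (Increasing Transformations).** *Let $(F_{0,p},F_{1,p})$ and $(\tilde F_{0,p},\tilde F_{1,p})$ be families of continuous distribution functions satisfying (1), with $F_{0,p}$ and $\tilde F_{0,p}$ strictly increasing on $\mathbb R$ for $0<p<1$. Suppose that:*

(i) *their probability plots agree on a dense subset of an open interval $I\subset(0,1)$ of saturations;*

(ii) *for some $p^*\in I$, no arc of the graph of $F_{1,p^*}\circ F_{0,p^*}^{-1}$ lies on an algebraic curve of degree at most $6d^2$.*

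*Then there is a single increasing bijection $h$ such that $\tilde F_{z,p}=F_{z,p}\circ h$ for $z=0,1$ and all $p\in[0,1]$.*

If a cluster at saturation $p'$ has observed control distribution function $G$, its counterfactual distribution function under $(z,p)$ is $F_{z,p}\circ F_{0,p'}^{-1}\circ G$. Theorem 3 identifies this for every cluster. Condition (ii) concerns an observable curve. It fails, for example, when treatment has no direct effect.

### 4.2 Estimation and confidence sets

From now on cluster effects are additive. Let $\widehat Y_j(z)$ be the mean outcome among the units of cluster $j$ with $Z_{ij}=z$. Let $L_j$ be the logarithm of the average of $\exp[\{Y_{ij}-\widehat Y_j(z)\}/2]$ over those units, and set
$$\hat\lambda_a=\frac1{J_a}\sum_{j:A_j=a}\min(L_j,2).$$

For $k\le d$, define the compact set
$$\mathcal K_k=\{(\vartheta,\psi)\in\mathcal P_r\times\mathcal P_k:\ |\vartheta|\le2\text{ and }\tfrac12\le\psi\le2\text{ on }[0,1]\}$$
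and the discrepancy
$$\widehat D(\vartheta,\psi)=\max_a|\log\psi(p_a)-\vartheta(p_a)/2-\hat\lambda_a|.$$
Condition 1(a) and Jensen's inequality give $(\theta,\phi)\in\mathcal K_d$.

Let $\hat\theta_k$ be the first component of a minimizer of $\widehat D$ over $\mathcal K_k$. Let $\hat d$ be the smallest $k$ for which the minimum is at most $N^{-1/4}$, with $\hat d=d$ if there is none.

**Theorem 4 (Estimation with a Fixed Number of Clusters).** *Suppose that Assumptions 1–3 and Condition 1 hold, $\theta\in\mathcal P_r$, and $2d+r+1\le m\le J\le n$. There are constants $C_0$ and $C$, depending only on $d$, $\Delta$ and the saturations, such that the following hold for arbitrary $u_j$.*

(a) $E\operatorname{osc}(\hat\theta_d-\theta)\le CN^{-1/(4d+2r)}$.

(b) *The set of $\vartheta$ with $(\vartheta,\psi)\in\mathcal K_d$ and $\widehat D(\vartheta,\psi)\le\{C_0/(\alpha N)\}^{1/2}$ for some $\psi$ contains $\theta$ with probability at least $1-\alpha$. Its diameter in $\operatorname{osc}$ is at most $C(\alpha N)^{-1/(4d+2r)}$.*

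(c) *If the family $(F_p)$ and the saturations are fixed and $N\to\infty$, then $\operatorname{osc}(\hat\theta_{\hat d}-\theta)=O_P(N^{-1/2})$.*

Assumption 2 may hold only approximately. Let $\theta$ and $\phi$ denote averages over clusters, and suppose that each cluster's own versions are uniformly within $\eta$ of them. Then $\hat\lambda_a$ acquires an additional bias of order $\eta$, and the same proof gives (a) with the bound $C(N^{-1/2}+\eta)^{1/(2d+r)}$.

### 4.3 Minimax rate

Let $\mathcal M_r(\sigma_b)$ be the class of populations that satisfy Assumptions 1–2 and Condition 1, have $\theta\in\mathcal P_r$, and have fixed cluster effects with
$$J^{-1}\sum_j(u_j-\bar u)^2\le\sigma_b^2.$$
We allow $0\le\sigma_b\le\infty$. A *design* is now any rule for assigning treatments. It may depend on the outcomes of clusters already completed. Define
$$\rho_\kappa=\min\left\{\sqrt{\frac{\sigma_b^2+1/n}{J}},\ \ N^{-1/(2\kappa)}\right\}.$$

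**Theorem 5 (Minimax Estimation Error).** *If $2d+r+1\le J\le n$, then*
$$c\,\rho_{2d+1}\ \le\ \inf_{\text{design},\,\hat\theta}\ \sup_{\mathcal M_r(\sigma_b)}E\operatorname{osc}(\hat\theta-\theta)\ \le\ C\rho_{2d+r},$$
*where $c,C>0$ depend only on $d$ and $\Delta$. For $r=1$ the bounds match, and a two-stage design with $2d+2$ equally spaced saturations attains the rate.*

Finite mixtures show the same contrast between a parametric pointwise rate and a slower uniform one. Indeed, $N^{-1/(4d+2)}$ is the minimax rate for a mixing distribution with $d+1$ atoms (Heinrich and Kahn, 2018; Wu and Yang, 2020). Our lower bound follows the moment-matching idea of that literature, using Padé approximants of the exponential function (Baker and Graves-Morris, 1996).

### 4.4 Hypothesis testing and sample size formula

We test
$$H_0:\ F_p\text{ does not depend on }p\qquad\text{against}\qquad H_1:\ \max_{p,p'}|\mathrm{ASE}(z;p,p')|\ge\mu .$$
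The alternative is that of Jiang et al., taken over all saturations. The null holds whenever there is no interference, and it is stronger than their null of zero average spillover. The latter can be tested with Theorem 4(b).

**Theorem 6 (Optimal Sample Size Formula).** *Let $2d+2\le J\le n$, and let $\alpha,\beta>0$ with $\alpha+\beta<1$. There are $c,C>0$, depending only on $d$, $\Delta$, $\alpha$ and $\beta$, with the following properties over $\mathcal M_d(\sigma_b)$.*

(a) *If $\mu\ge C\rho_{d+1}$, a two-stage design with $2d+2$ equally spaced saturations admits a test with level $\alpha$ and power at least $1-\beta$ throughout $H_1$.*

(b) *If $0<\mu\le c\rho_{d+1}$, no design admits such a test. This remains true if the null is restricted to no interference and the alternative to additive spillovers.*

Within the range $2d+2\le J\le n$, the required number of clusters is therefore
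$$J\asymp\min\left\{\frac{\sigma_b^2+1/n}{\mu^2},\ \ \frac1{n\,\mu^{2d+2}}\right\}.$$
The first term has the form of the usual formula. The second does not involve the between-cluster variance and tends to zero as clusters grow. It is attained by comparing within-cluster central moments of orders $2,\dots,d+1$ across mechanisms.

## 5 Concluding Remarks

When spillovers pass through a bounded number of peers and clusters are comparable up to a shift, additional units can replace additional clusters. This gives a reason to use more than two mechanisms even if the average response is known to be linear.

The replacement is expensive in the worst case. For $\sigma_b$ of order one, cluster size improves the detection rate only when $n\gg J^d$, and the estimation rate for $r=1$ only when $n\gg J^{2d}$. Our lower bounds show that no method avoids this cost. The constants grow with $d$, and we have not optimized them.

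Three questions remain. For $r>1$, Theorem 5 leaves the exponent between $1/(4d+2r)$ and $1/(4d+2)$. Theorems 2 and 3 give identification but no rates. Finally, binary outcomes call for a different model of cluster effects.

## References

Athey, S. and Imbens, G. (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica* 74.

Baird, S., Bohren, J. A., McIntosh, C. and Özler, B. (2018). Optimal design of experiments in the presence of interference. *Review of Economics and Statistics* 100.

Baker, G. and Graves-Morris, P. (1996). *Padé Approximants*. Cambridge University Press.

Boot, T. and Juodis, A. (2026). Testing for peer effects in short panels without identifying the network structure. arXiv:2610.31106.

Cortez, M., Eichhorn, M. and Yu, C. L. (2022). Staggered rollout designs enable causal inference under interference without network knowledge. arXiv:2205.14552.

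Graham, B. (2008). Identifying social interactions through conditional variance restrictions. *Econometrica* 76.

Guth, L. and Katz, N. (2015). On the Erdős distinct distances problem in the plane. *Annals of Mathematics* 181.

Guth, L. and Zahl, J. (2018). Algebraic curves, rich points, and doubly-ruled surfaces. *American Journal of Mathematics* 140.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46.

Hudgens, M. and Halloran, M. E. (2008). Toward causal inference with interference. *Journal of the American Statistical Association* 103.

Jiang, Z., Imai, K. and Malani, A. (2023). Statistical inference and power analysis for direct and spillover effects in two-stage randomized experiments. *Biometrics* 79. arXiv:2011.07677.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

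Lee, L.-F. (2007). Identification and estimation of econometric models with group interactions, contextual factors and fixed effects. *Journal of Econometrics* 140.

Lewbel, A., Qu, X. and Tang, X. (2023). Social networks with unobserved links. *Journal of Political Economy* 131.

Manski, C. (1993). Identification of endogenous social effects: the reflection problem. *Review of Economic Studies* 60.

Sävje, F., Aronow, P. and Hudgens, M. (2021). Average treatment effects in the presence of unknown interference. *Annals of Statistics* 49.

Viviano, D. and Rudder, J. (2020). Policy design in experiments with unknown interference. arXiv:2011.08174.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48.

Yu, C. L., Airoldi, E., Borgs, C. and Chayes, J. (2022). Estimating total treatment effect in randomized experiments with unknown network structure. arXiv:2205.12803.

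# Supplementary Appendix

Section S1 proves two lemmas for the upper bounds. Section S2 constructs the least favorable families. Section S3 proves the theorems. For a polynomial, $\|\cdot\|$ is the supremum norm on $[0,1]$. Constants may change from line to line.

## S1 Stability and sampling error

**Lemma S1 (Stability).** *Let $m\ge2d+r+1$ and $(\theta,\phi),(\vartheta,\psi)\in\mathcal K_d$. Put*
$$h=(\log\phi-\theta/2)-(\log\psi-\vartheta/2),\qquad \varepsilon=\max_a|h(p_a)|.$$

(a) *We have $\operatorname{osc}(\vartheta-\theta)\le C\varepsilon^{1/(2d+r)}$. If $\varepsilon=0$, then $\psi$ is a multiple of $\phi$.*

(b) *If $\deg\psi\le\deg\phi$, then $\operatorname{osc}(\vartheta-\theta)\le C_\phi\,\varepsilon$, where $C_\phi$ may also depend on $\phi$.*

*Proof.* Let $\omega=(\vartheta-\theta)'/2$. Then $h'=P/(\phi\psi)$, where
$$P=\omega\phi\psi+\phi'\psi-\phi\psi'\in\mathcal P_{2d+r-1}. \tag{S1}$$

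The integral of $P/(\phi\psi)$ over each interval $(p_a,p_{a+1})$ is at most $2\varepsilon$ in absolute value. There are at least $2d+r$ such intervals. A member of $\mathcal P_{2d+r-1}$ for which all these integrals vanish has a zero in each interval, so it is zero. The unit sphere of $\mathcal P_{2d+r-1}$ and the set of admissible $(\phi,\psi)$ are compact, and therefore
$$\|P\|\le C\varepsilon. \tag{S2}$$

Let $\delta=\|\omega\|$. This is bounded on $\mathcal K_d$, and we may assume $\delta>0$. The polynomial $\omega\phi\psi$ has fewer than $3d$ complex zeros. For any $R\ge1$ there is thus an $x\in[R,2R]$ at distance at least $R/(6d)$ from all of them. For each zero $\zeta$ and each $p\in[0,1]$,
$$|p-\zeta|\le|x-\zeta|+2R\le(1+12d)|x-\zeta|.$$
Factoring gives $|q(x)|\ge c_1\|q\|$ for $q=\omega,\phi,\psi$, where $c_1=(1+12d)^{-d}$. Also,
$$\left|\frac{\phi'(x)}{\phi(x)}-\frac{\psi'(x)}{\psi(x)}\right|\le\frac{12d^2}{R}.$$

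Choose $R=\max\{1,24d^2/(c_1\delta)\}$, so that $R\le C/\delta$. Then (S1) gives $|P(x)|\ge c_1^3\delta/8$. On the other hand, $|P(x)|\le C\|P\|R^{2d+r-1}$. By (S2), $\delta^{2d+r}\le C\varepsilon$. Since $\operatorname{osc}(\vartheta-\theta)\le2\delta$, the bound in (a) follows. If $\varepsilon=0$, then $P=\omega=0$, so $\psi/\phi$ is constant.

For (b), it suffices to consider small $\varepsilon$. By the preceding bounds, $(\log\psi-\log\phi)'$ tends uniformly to zero with $\varepsilon$. Hence $\psi$ is close to $c\phi$ for some $c\in[1/4,4]$. It follows that $\phi\psi$ has degree exactly $2\deg\phi$, with leading coefficient bounded away from zero. The polynomial $\phi'\psi-\phi\psi'$ is zero or has smaller degree. So by (S1), $\omega$ is the quotient of $P$ on division by $\phi\psi$, and $\|\omega\|\le C_\phi\|P\|$. Now apply (S2). ∎

Let $c_k(p)$ be the $k$th central moment of $F_p$. Condition 1(a) gives $|c_k|\le3\cdot2^kk!$. For $2\le k\le d+1$, compute in each cluster the $k$th sample central moment among units with $Z_{ij}=z$, and truncate it to $[-4\cdot2^kk!,\,4\cdot2^kk!]$. Let $\hat c_{k,a}$ be the average over clusters with $A_j=a$.

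**Lemma S2 (Sampling Error).** *Suppose that Assumptions 1–3 and Condition 1 hold and $J\le n$. Conditionally on the first stage, the quantities*
$$\hat\lambda_a,\qquad \hat c_{k,a},\qquad J_a^{-1}\sum_{j:A_j=a}\{\widehat Y_j(z)-u_j\}$$
*have mean squared error at most $C/N$ for $\lambda(p_a)$, $c_k(p_a)$ and $\theta(p_a)$, respectively.*

*Proof.* Fix a cluster with mechanism $a$ and drop its index. Let $g$ be one of $y,y^2,\dots,y^{d+1},e^{y/2}$. Put
$$\bar g=\int g\,dF_{p_a},\qquad X_i=\mathbf 1(Z_i=z)\{g(y_i(\mathbf Z_{\mathcal N_i}))-\bar g\}.$$
We have $|X_i|\le G_i$, where $G_i$ is a function of $T_i$ with $E(G_i^2\mid\mathcal N_i)\le C$.

Let $E^*$ denote expectation under independent Bernoulli($p_a$) treatments. Then $E^*\sum_iX_i=0$. Given the $T$'s, the variables $X_i$ and $X_{i'}$ are independent under $E^*$ unless their sets in Condition 1(b) meet. For $i\ne i'$, their conditional means are independent. Hence $|\operatorname{cov}^*(X_i,X_{i'})|$ is at most $C$ times the probability that the sets meet, and $E^*(\sum_iX_i)^2\le Cn$.

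Under the actual design, the treatments of any $2d+2$ or fewer units are within $C/n$ in total variation of independent Bernoulli($p_a$) variables. Replacing $E^*$ by $E$ thus changes the expectation of each $X_i$ and each $X_iX_{i'}$ by at most $C/n$. The number of units with $Z_i=z$ is fixed and is at least $cn$. So the vector $\hat{\mathbf g}$ of sample averages satisfies
$$|E\hat{\mathbf g}-\bar{\mathbf g}|\le C/n,\qquad E|\hat{\mathbf g}-\bar{\mathbf g}|^2\le C/n.$$

Each truncated statistic is a bounded function $\Phi(\hat{\mathbf g})$, because $u_j$ cancels. On a ball of fixed radius about $\bar{\mathbf g}$, the truncation is inactive (note that $\lambda\le\log3<2$), and $\Phi$ has bounded first and second derivatives. Taylor's theorem inside the ball and boundedness outside it give
$$|\Phi(\hat{\mathbf g})-\Phi(\bar{\mathbf g})|\le C|\hat{\mathbf g}-\bar{\mathbf g}|,\qquad |\Phi(\hat{\mathbf g})-\Phi(\bar{\mathbf g})-\nabla\Phi(\bar{\mathbf g})^\top(\hat{\mathbf g}-\bar{\mathbf g})|\le C|\hat{\mathbf g}-\bar{\mathbf g}|^2 .$$
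Every cluster statistic therefore has bias and variance at most $C/n$. Averaging over independent clusters gives mean squared error at most $C(n^{-2}+N^{-1})\le C/N$. ∎

## S2 Spillovers that imitate a shift

Let $\mathcal L$ be the ring of finite sums
$$q(s)=\sum_ks^k\int e^{sx}\,\nu_k(dx),$$
where the $\nu_k$ are finite signed measures with compact support. If $q\in\mathcal L$ and $q(0)=0$, then $q(s)/s\in\mathcal L$. Indeed, $\nu_0$ then has total mass zero, and $\int e^{sx}\nu_0(dx)=-s\int e^{sx}\nu_0((-\infty,x])\,dx$.

Let $\mathcal Q_\ell$ be the set of functions $Q(s,p)=\sum_{k=0}^\ell(sp)^kq_k(s)$ with $q_k\in\mathcal L$ and $q_0(0)=1$.

**Lemma S3 (Multipoint Padé Approximation).** *Let $\ell\in\{0,d\}$ and $\kappa=d+\ell+1$, and fix distinct nodes $x_0,\dots,x_{\kappa-1}\in[0,1]$. There are $Q_0\in\mathcal Q_\ell$ and $Q_1\in\mathcal Q_d$ such that $Q_1-e^{sp}Q_0$ vanishes when $p$ is a node and is $O(s^\kappa)$ as $s\to0$ for every $p$. If $\ell=0$, we may take $Q_0=1$.*

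*Proof.* For $1\le i\le\ell$ and $0\le k\le\ell$, take the divided difference in $p$ of $(sp)^ke^{sp}$ at $x_0,\dots,x_{d+i}$. Expanding in $s$ shows that it equals $s^{d+i}H_{ik}(s)$, where $H_{ik}\in\mathcal L$ and $H_{ik}(0)=1/(d+i-k)!$. Let $q_0,\dots,q_\ell\in\mathcal L$ be the signed maximal minors of $(H_{ik})$, with $q_0=1$ if $\ell=0$. Then $\sum_kH_{ik}q_k=0$ for each $i$.

We claim that $q_0(0)\ne0$. Otherwise there is a nonzero $\Phi\in\mathcal P_\ell$ with $\Phi(0)=0$ such that the Taylor coefficients of $e^x\Phi(x)$ of orders $d+1,\dots,d+\ell$ vanish. Differentiating $d+1$ times gives $(1+\partial)^{d+1}\Phi=cx^\ell$, and so $\Phi=c(1+\partial)^{-d-1}x^\ell$. Its constant term is $c\binom{-d-1}{\ell}\ell!$. This forces $c=0$ and $\Phi=0$, a contradiction.

Rescale so that $q_0(0)=1$, and let $Q_0=\sum_k(sp)^kq_k$. Let $Q_1$ be the polynomial in $p$ that interpolates $e^{sp}Q_0$ at the nodes. Its coefficients lie in $\mathcal L$. The divided differences of orders $d+1,\dots,d+\ell$ vanish, so its degree is at most $d$.

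The coefficient of $s^k$ in $e^{sp}Q_0$ has degree at most $k$ in $p$, so interpolation reproduces it when $k<\kappa$. This proves $Q_1-e^{sp}Q_0=O(s^\kappa)$. It also shows that $Q_1(0,p)=1$ and that the coefficient of $p^k$ in $Q_1$ is $O(s^k)$. Thus $Q_1\in\mathcal Q_d$. ∎

**Lemma S4 (Least Favorable Families).** *In the setting of Lemma S3, there are a positive density $g$ and constants $\delta_0,C>0$ with the following property. For $0<\delta\le\delta_0$, there are two additive $d$-peer families, with densities $f^{(0)}_p$ and $f^{(1)}_p$, such that for all $p\in[0,1]$:*

(a) *$|f^{(0)}_p-g|\le C\delta g$ and $|f^{(1)}_p-g|\le C\delta g$, with $f^{(0)}_p=g$ if $\ell=0$;*

(b) *$|f^{(1)}_p(y)-f^{(0)}_p(y-\delta p)|\le C\delta^\kappa g(y)$, and the difference is zero when $p$ is a node;*

(c) *$f^{(1)}_p$ and $f^{(0)}_p(\cdot-\delta p)$ have the same first $\kappa-1$ moments. In particular, $\theta^{(1)}(p)-\theta^{(0)}(p)=\delta p$.*

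*Proof.* By the transform of $f$ we mean $\hat f(t)=\int e^{ty}f(y)\,dy$. Let $g_0$ be the logistic density with a small scale $b$, to be chosen below. It satisfies $|g_0^{(k)}|\le C_kg_0$ and $g_0(y-x)\le e^{|x|/b}g_0(y)$.

For $q\in\mathcal L$, the function $q(\delta t)\hat g_0(t)$ is the transform of $\sum_k(-\delta)^k\int g_0^{(k)}(y-\delta x)\,\nu_k(dx)$. Together with the division property of $\mathcal L$, this gives the following for $\delta\le1$.

> (∗) If $q\in\mathcal L$ is $O(s^k)$ at zero, then $q(\delta t)\hat g_0(t)$ is the transform of a function bounded in absolute value by $C\delta^kg_0$. This persists after convolution with measures of bounded support and bounded total variation.

Let $B(t)=\cosh(bt)$ and $U(t)=\sinh(bt)/(bt)$. These are the transforms of the uniform distributions on $\{\pm b\}$ and $[-b,b]$. Define $g$ by $\hat g=B^dU^d\hat g_0$. It lies between two positive multiples of $g_0$.

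Given $Q\in\mathcal Q_d$, rewrite it as $\sum_{k=0}^d\{s(2p-1)\}^k\tilde q_k(s)$, where $\tilde q_k\in\mathcal L$ and $\tilde q_0(0)=1$. Define functions $h_k$ by
$$\hat h_k(t)=(\delta/b)^k\,\tilde q_k(\delta t)\,B(t)^kU(t)^{d-k}\hat g_0(t).$$
By (∗), $|h_k|\le C\delta g_0$ for $k\ge1$. Also, $h_0$ integrates to one and is within $C\delta g_0$ of the density with transform $U^d\hat g_0$, which is at least $cg_0$. For small $\delta$, therefore,
$$2^{-d}\sum_{k=0}^d\tau_1\cdots\tau_k\,h_k(x)$$
is the probability density of a pair $(X,\tau)\in\mathbb R\times\{\pm1\}^d$. Set
$$y(w)=X+b\sum_{k=1}^d\tau_k(2w_k-1).$$

Since $E\{e^{tb\tau_k(2W_k-1)}\mid\tau_k\}=B(t)+\tau_k(2p-1)btU(t)$, we obtain
$$Ee^{ty(W)}=\sum_k\hat h_k(t)\{(2p-1)btU(t)\}^kB(t)^{d-k}=Q(\delta t,p)\,\hat g(t).$$
Choose $b$ so small that $Ee^{|X|+bd}\le2$ when $\delta=0$. This expectation is then at most $3$ for small $\delta$, so $y$ defines an additive $d$-peer family.

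Apply this construction to $Q_0$ and $Q_1$. Part (a) follows from (∗). Part (c) and the equality at the nodes follow from Lemma S3.

For the bound in (b), let $E_\kappa$ be the Taylor polynomial of the exponential function of degree $\kappa-1$. Then
$$e^{sp}Q_0-Q_1=\{E_\kappa(sp)Q_0-Q_1\}+s^\kappa Q_0\int_0^p\frac{(p-x)^{\kappa-1}}{(\kappa-1)!}e^{sx}\,dx .$$
The term in braces is a polynomial in $p$ with coefficients in $\mathcal L$. It is $O(s^\kappa)$ for every $p$, so each coefficient is $O(s^\kappa)$. Applying (∗) to both terms gives the bound uniformly in $p$. ∎

## S3 Proofs of the Theorems

### S3.1 Proof of Theorem 1

For (a), enlarge the set of saturations to $2d+1$ nodes and apply Lemma S4 with $\ell=d$. For (b), note that $\lambda(p_a)$ is unchanged by translation, and apply Lemma S1(a) with $\varepsilon=0$.

For (c), call $(p_1,\dots,p_{2d+2})$ *regular* if the following holds for every partition of the indices into sets $S_-,S_0,S_+$ of size at most $d+1$: the system
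$$\Psi(p_a)=0\ \ (a\in S_-),\qquad \Psi(p_a)=\Phi(p_a)\ \ (a\in S_0),\qquad \Phi(p_a)=0\ \ (a\in S_+) \tag{S3}$$
has only the zero solution in $\mathcal P_d\times\mathcal P_d$.

*Almost every choice is regular.* The determinant of (S3) is a polynomial in the nodes, so it suffices to show that it is not identically zero. Suppose that it is. Let the three groups of nodes tend to $0$, $1$ and $2$ through distinct values, and take a limit of solutions of unit norm. We obtain $(\Phi,\Psi)\neq0$ such that $\Psi$, $\Psi-\Phi$ and $\Phi$ vanish at $0$, $1$ and $2$ to orders at least $|S_-|$, $|S_0|$ and $|S_+|$, respectively.

If $\Phi$ and $\Psi$ are linearly dependent, at least two of these three polynomials are nonzero multiples of each other. They then have at least $d+1$ zeros, which is impossible. If $\Phi$ and $\Psi$ are independent, $\Phi'\Psi-\Phi\Psi'$ is nonzero and has degree at most $2d-2$. Yet it has at least $(2d+2)-3=2d-1$ zeros, counted with multiplicity, which is also impossible.

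*Regular saturations identify.* Suppose that $\tilde F_{p_a}$ is $F_{p_a}$ translated by $v_a$. Translate the whole family $\tilde F$ so that the $(d+1)$th smallest $v_a$ is zero. Partition the indices into $S_-,S_0,S_+$ by the sign of $v_a$. Then $|S_-|\le d$ and $|S_+|\le d+1$.

For $|t|<1$, the two moment generating functions give a nonzero solution in $\mathcal P_d\times\mathcal P_d$ of
$$\Psi(p_a)=e^{tv_a}\Phi(p_a),\qquad a=1,\dots,2d+2.$$
The determinant of this system is entire in $t$, so it vanishes for all real $t$. Let $t\to\infty$ and take a limit of solutions of unit norm. The limit is a nonzero solution of (S3), so regularity forces $|S_0|>d+1$. The two families thus agree at more than $d+1$ saturations. By (1), they agree at all saturations. ∎

### S3.2 Proof of Theorem 2

By (1), the central moments $c_k$ and $\tilde c_k$ are polynomials of degree at most $kd$. For $k\le4d+2$, the identity
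$$\tilde c_k^{\,2}\,c_2^k=c_k^2\,\tilde c_2^{\,k}$$
holds at $m>4kd$ points, and hence identically.

Suppose that the rational function $\tilde c_2/c_2$ is not constant. After exchanging the two families if necessary, it has a pole at some $\zeta\in\mathbb C$. Then $c_k$ vanishes at $\zeta$ to order at least $k/2$ for all $k\le4d+2$. Put $\xi=\theta(\zeta)$. The polynomial
$$\int(y-\xi)^k\,dF_p(y)=\sum_{l=0}^k\binom kl c_l(p)\{\theta(p)-\xi\}^{k-l}$$
also vanishes at $\zeta$ to order at least $k/2$. Its degree is at most $d$, so it is zero for $2d+1\le k\le4d+2$.

For real $y$, the function $|y-\xi|^{4d+2}=(y-\xi)^{2d+1}(y-\bar\xi)^{2d+1}$ is a linear combination of these powers of $y-\xi$. Its integral is therefore zero, which contradicts positive variance.

Thus all $s_a$ equal some $s$, and by symmetry we may assume $s\le1$. Scaling $F$ by $s$ gives a $d$-peer family. Since $m\ge3d+1$, Theorem 1(b) with $r=d$ shows that $\tilde\theta-s\theta$ is constant. Hence $v_a=\tilde\theta(p_a)-s\theta(p_a)$ does not depend on $a$. ∎

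### S3.3 Proof of Theorem 3

We use the degree reduction argument for doubly ruled surfaces (Guth and Katz, 2015; Guth and Zahl, 2018).

Let $h_p=F_{0,p}^{-1}\circ\tilde F_{0,p}$. This is an increasing bijection of $\mathbb R$, and $h_p(y)$ is jointly continuous in $(p,y)$. By (i) and continuity, $\tilde F_{z,p}=F_{z,p}\circ h_p$ for both $z$ and all $p\in I$. Define the space curves
$$\Gamma_y(p)=(p,F_{0,p}(y),F_{1,p}(y)),\qquad \tilde\Gamma_y(p)=(p,\tilde F_{0,p}(y),\tilde F_{1,p}(y)).$$
Their coordinates lie in $\mathcal P_d$.

Suppose that $h_{p'}(y_0)<h_{p''}(y_0)$ for some $y_0$ and some $p',p''\in I$. There are then open intervals $V$ and $V'$ with $h_{p'}(y)<y'<h_{p''}(y)$ for all $y\in V$ and $y'\in V'$. By the intermediate value theorem, each such pair has a $p\in I$ with $h_p(y)=y'$, so that $\tilde\Gamma_y(p)=\Gamma_{y'}(p)$. For fixed $y'$, distinct $y$ give distinct $p$, because $h_p$ is injective.

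Let $D=6d^2$ and choose $dD+1$ points $y\in V$. For a polynomial of degree at most $D$ in three variables, vanishing on the corresponding curves $\tilde\Gamma_y$ imposes at most $(dD+1)^2$ linear conditions. Since
$$\binom{D+3}3>d^2(D+1)^2\ge(dD+1)^2,$$
some nonzero polynomial $G$ satisfies them. For each $y'\in V'$, the polynomial $G(\Gamma_{y'}(p))$ has degree at most $dD$ and has $dD+1$ zeros. So it vanishes identically.

Divide $G$ by the highest power of $p-p^*$ that divides it, and then set $p=p^*$. The result is a nonzero polynomial of degree at most $D$ that vanishes on the arc $\{(F_{0,p^*}(y'),F_{1,p^*}(y')):y'\in V'\}$. This contradicts (ii).

Hence $h_p=h$ for all $p\in I$. The identity $\tilde F_{z,p}=F_{z,p}\circ h$ extends to $[0,1]$ by (1). ∎

### S3.4 Proof of Theorem 4

Let $\hat\varepsilon=\widehat D(\theta,\phi)$. Lemma S2 gives $E\hat\varepsilon^2\le C_0/N$ for some constant $C_0$.

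For (a), the minimizer over $\mathcal K_d$ has discrepancy at most $\hat\varepsilon$. So Lemma S1(a) applies with $\varepsilon\le2\hat\varepsilon$, and Jensen's inequality gives the result.

For (b), coverage follows from Markov's inequality. The diameter bound follows by applying Lemma S1(a) to any two members of the set.

For (c), let $d_0=\deg\phi$. If $k<d_0$, no member of $\mathcal K_k$ reproduces all the $\lambda(p_a)$, by the last assertion of Lemma S1(a). By compactness, the discrepancy from these values is bounded away from zero on $\mathcal K_k$. On $\mathcal K_{d_0}$, the minimum of $\widehat D$ is at most $\hat\varepsilon=O_P(N^{-1/2})$. Hence $\Pr(\hat d=d_0)\to1$. On this event, Lemma S1(b) bounds the error by $2C_\phi\hat\varepsilon$. ∎

### S3.5 Proofs of Theorems 5 and 6

**Upper bounds.** Take $p_a=a/(m+1)$, with $m=2d+r+1$ for Theorem 5 and $m=2d+2$ for Theorem 6. Randomize the first stage completely. For each of the two terms in $\rho_\kappa$ we give a procedure that attains it, and we use the better one.

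Let $\widehat Y(z,a)$ be the average of $\widehat Y_j(z)$ over clusters with $A_j=a$. The variance formula for simple random sampling and Lemma S2 give
$$E\{\widehat Y(z,a)-\bar u-\theta(p_a)\}^2\le C(\sigma_b^2+1/n)/J.$$
Polynomial interpolation then attains the first term for estimation. Since $\operatorname{osc}(\theta)\le C\max_a|\theta(p_a)-\theta(p_1)|$, Chebyshev's inequality shows that a test based on the range of the $\widehat Y(z,a)$ attains it for testing.

Theorem 4(a) attains the second term for estimation. For testing, define
$$\varepsilon=\max_{2\le k\le d+1}\ \max_a|c_k(p_a)-c_k(p_1)|.$$
We claim that
$$\varepsilon\ge c\operatorname{osc}(\theta)^{d+1}. \tag{S4}$$

Regard functions of $p$ as vectors of their values at the $m$ saturations, and let $v=\theta-\theta(0)$. By (1),
$$\sum_{l=0}^k\binom kl c_l\,v^{k-l}=\int\{y-\theta(0)\}^k\,dF_p\in\mathcal P_d.$$
Replacing each $c_l$ by the constant $c_l(p_1)$ changes this vector by at most $C\varepsilon$. By induction on $k$, the vector $v^k$ is within $C\varepsilon$ of $\mathcal P_d$ for $k\le d+1$.

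Now let $w\in\mathcal P_d$ satisfy $w(0)=0$ and $\operatorname{osc}(w)=1$. Let $k\le d+1$ be the first power with $\deg w^k>d$. Then $\deg w^k\le2d<m$, so $w^k$ does not agree with any member of $\mathcal P_d$ at all the saturations. By compactness, $\max_{1\le k\le d+1}\operatorname{dist}(w^k,\mathcal P_d)\ge c$ for all such $w$. Taking $w=v/\operatorname{osc}(v)$ and using $\operatorname{osc}(v)\le4$ proves (S4).

Under $H_0$ we have $\varepsilon=0$. By Lemma S2, the plug-in estimate of $\varepsilon$ has mean squared error at most $C/N$. Reject when it exceeds $\{C/(\alpha N)\}^{1/2}$. This test has level $\alpha$. By (S4), it has power at least $1-\beta$ once $\mu^{d+1}\ge C'N^{-1/2}$.

**Lower bounds.** Apply Lemma S4 with equally spaced nodes. Take $\kappa=2d+1$ for estimation and $\kappa=d+1$ for testing. Put $\delta=c\rho_\kappa$ with $c$ small. If $\sigma_b=\infty$, replace it by $\sqrt J$, which leaves $\rho_\kappa$ unchanged.

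We build one population from each family. Every unit independently draws a response function $y$ from the family. It also draws the $d$ units whose treatments are the arguments of $y$, uniformly and with replacement from the other members of its cluster. Outcomes under own treatment $1-z$ are set to zero.

For $i\ne i'$, the sets in Condition 1(b) meet with probability at most $(d^2+2d)/(n-1)$. So Assumptions 1–2 and Condition 1 hold. Spillovers are additive, so repeated peers do not alter the means, and the two mean functions differ by $\delta p$.

Draw the $u_j$ independently from the density $\sigma_b^{-1}\cos^2\{\pi u/(2\sigma_b)\}$ on $[-\sigma_b,\sigma_b]$, or set them to zero if $\sigma_b=0$. Every draw gives a member of $\mathcal M_1(\sigma_b)$.

Fix an assignment $\mathbf z_j$ under which some unit has treatment $z$; for other assignments the two hypotheses give identical data. Put $\hat p=(\sum_iz_{ij}-z)/(n-1)\in[0,1]$. Given $u_j$, the outcomes of units with treatment $z$ are independent, with density $f^{(0)}_{\hat p}(\cdot-u_j)$ or $f^{(1)}_{\hat p}(\cdot-u_j)$. Let $P_0$ and $P_1$ be the laws of the cluster's data after integrating out $u_j$. For testing, $f^{(0)}_{\hat p}=g$, so $P_0$ is also produced by a population without interference.

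Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products and does not increase under mixing. Both densities are at least $g/2$ for small $\delta$, so Lemma S4(a) gives
$$H^2(P_0,P_1)\le Cn\delta^2. \tag{S5}$$

Let $P'$ be defined as $P_0$, but with $u_j+\delta\hat p$ in place of $u_j$. Lemma S4(b) gives $H^2(P_1,P')\le Cn\delta^{2\kappa}$. The square root of the density of $u_j$ has a derivative with squared $L^2$ norm $\pi^2/(4\sigma_b^2)$. Hence $H^2(P',P_0)\le C\delta^2/\sigma_b^2$, and
$$H^2(P_0,P_1)\le C(n\delta^{2\kappa}+\delta^2/\sigma_b^2). \tag{S6}$$

Use (S5) if $\sigma_b^2\le1/n$, and (S6) otherwise. In both cases $H^2(P_0,P_1)\le Cc^2/J$, uniformly in $\mathbf z_j$. Clusters are independent under each hypothesis. Integrating them out in reverse order shows that, for any design, the Hellinger affinity between the two laws of the full data is at least $(1-Cc^2/J)^J$. Their total variation distance is therefore at most $Cc$.

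The two mean functions are at $\operatorname{osc}$-distance $\delta$. So every estimator has worst-case risk at least $\delta(1-Cc)/2$, which proves the lower bound in Theorem 5. Every level-$\alpha$ test has worst-case power at most $\alpha+Cc$, which is below $1-\beta$ for small $c$. This proves Theorem 6(b). ∎
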